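# KL Regularization and On-Policy Data: A $K$-th Root Law for Reinforcement Learning under Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual bandits, KL regularization improves the sample complexity from $1/\epsilon^2$ to $1/\epsilon$, and a second round of sampling makes the cost of coverage additive. We show that in Markov decision processes (MDPs) these two ingredients give an exponential gain together, and that neither gives it alone. We assume that a class $\mathcal G$ contains the optimal advantage function and that the reference policy has data coverage coefficient $D$ at each of $H$ steps. Without regularization, the minimax number of episodes is $\Theta(D)^{2H}/\epsilon^2$, however adaptive the learner is. With a KL penalty of weight $1/\eta$ and $K$ rounds of data collection, it is
$$\big(\Theta(D)^{2H}\,\eta/\epsilon\big)^{1/K}+\eta\log|\mathcal G|/\epsilon .$$
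The exponential terms are determined up to polynomial prefactors, once $\eta$ exceeds a polynomial threshold. The last term is attained up to an absolute constant. The algorithm is a sequence of least-squares regressions on outcome rewards, and needs no Bellman completeness, critic or resets. The need for many rounds persists with two actions, and also for well-conditioned linear softmax policies.

## 1 Introduction

Post-training of a language model usually maximizes reward minus a KL penalty to a reference policy, and regenerates its training data as the policy improves. Zhao et al. (2024) gave a statistical account of both practices in contextual bandits. If the reference policy has data coverage coefficient $D$, two rounds of sampling and about $(\eta^2D^2+\eta/\epsilon)\log|\mathcal G|$ samples give an $\epsilon$-optimal policy. They asked whether such a bound extends to MDPs, the natural model for dialogue and tool use.

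MDPs have an obstacle that bandits lack. An error made at one step enters the regression targets of earlier steps, and can grow exponentially even under excellent coverage. Most analyses remove this obstacle by assuming Bellman completeness. Without that assumption, the first question is:

> *Does KL regularization change which problems can be learned from a well-covering reference policy, or only the rate in $\epsilon$?*

Regenerating data is expensive. Its usual theoretical justification is that it repairs poor coverage, which leaves a second question:

> *When coverage is already good, how much is each round of on-policy data worth?*

This paper answers the two questions together. The table shows the minimax number of episodes, with $\eta=\infty$ denoting the unregularized objective. It suppresses a constant multiplying $D$ and polynomial factors in front of the exponential terms.

| | Offline ($K=1$) | $K$ rounds |
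|---|---|---|
| $\eta=\infty$ | $D^{2H}/\epsilon^2$ | $D^{2H}/\epsilon^2$ |
| $\eta<\infty$ | $D^{2H}\eta/\epsilon$ | $(D^{2H}\eta/\epsilon)^{1/K}+\eta\log\lvert\mathcal G\rvert/\epsilon$ |

### 1.1 Our Contributions

- We prove matching lower and upper bounds for every entry of the table (Theorems 3.3 and 3.4). With regularization, $K$ rounds take the $K$-th root of the offline cost. Without it, adaptivity does not improve the exponent.
- With $H+1$ rounds, the sample complexity is $O(\eta\log|\mathcal G|/\epsilon)$, up to a union bound over steps, plus a polynomial independent of $\epsilon$. So the bandit guarantee, including its additive dependence on coverage, extends to arbitrary stochastic dynamics under realizability of the optimal policy alone.
- In Section 3.5 we show that, with two actions and polynomial parameters, polynomial sample complexity is possible exactly when $K=\Omega(H/\log H)$. For $d$-dimensional linear softmax policies with $D^2=O(d)$, we prove a lower bound of $d^{\Omega(H/K)}$.
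- Section 4 extends the results to preference feedback.

### 1.2 Previous Understanding of KL Regularization in MDPs

Rates of order $1/\epsilon$ are known for tabular MDPs (Tiapkin et al., 2023; Hao et al., 2026), and Liu (2026) obtains the minimax tabular rate with a generative model. With function approximation, Zhao et al. (2025) prove logarithmic regret under completeness and bounded eluder dimension. Hong et al. (2026) allow misspecified Bellman backups.

The closest positive result is due to Foster et al. (2025). They show that an MDP whose optimal regularized value function is linear is learnable with resets. The idea that regularization can stop error amplification, because the loss of a policy is quadratic in its error, is theirs. Our upper bound covers general classes without resets, has the optimal leading term, and applies to every number of rounds. To our knowledge, the trade-off between rounds and samples and its dependence on regularization are new.

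## 2 Additional Related Work

**Online versus offline alignment.** Song et al. (2024), Xie et al. (2024) and Kim et al. (2026) explain the benefit of online data through weaker or improving coverage. In our lower bounds the coverage coefficient can be an absolute constant.

**Lower bounds and limited adaptivity.** Wang et al. (2021a) and Zanette (2021) prove exponential lower bounds for unregularized offline RL. Johnson et al. (2024) show that $\Omega(\log\log d)$ batches are needed in discounted linear problems. Huang et al. (2022) bound the number of deployments needed to explore without coverage.

Our instances borrow hidden actions and geometrically shrinking values from Weisz et al. (2021). Our unregularized bound is a quantitative adaptation of that mechanism. The linear instance uses product features in the style of Weisz et al. (2021) and Wang et al. (2021b). The new ingredient is a chain of secrets, each of which can be read only by acting on the previous one.

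Li (2026), following Krishnamurthy et al. (2025), obtains $\exp(\Theta(\sqrt H))$ for unregularized policy learning with a reset distribution. For small action sets we use blockwise locks and importance weights, as that work does.

**Regression-based policy learning.** Our regression target comes from A-learning and G-estimation (Murphy, 2003; Robins, 2004). The sampling scheme follows Bagnell et al. (2003) and is related to that of Gao et al. (2024). The final regression is a form of natural policy gradient step (Kakade, 2001).

## 3 KL-Regularized MDPs

### 3.1 Problem Setup

An episode is a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ in an unknown MDP with countably many states and a finite action set $\mathcal A$. The mean rewards $r_h(s,a)$ are nonnegative and sum to at most $1$ along every path. The learner sees $\tau$ and one outcome $R\in[0,1]$, with $\mathbb E[R\mid\tau]=\sum_h r_h(s_h,a_h)$.

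For a known reference policy $\pi_0$ with full support and $\eta\in[1,\infty]$, the objective is
$$J(\pi)=\mathbb E_\pi\Big[R-\eta^{-1}\sum_{h}\log\frac{\pi(a_h|s_h)}{\pi_0(a_h|s_h)}\Big].$$
A policy is $\epsilon$-optimal if $J(\pi)\ge J^*-\epsilon$, where $J^*=\max_\pi J(\pi)$. The optimal values lie in $[0,1]$ and satisfy $V^*_{H+1}=0$ and
$$Q_h^*(s,a)=r_h(s,a)+\mathbb E[V^*_{h+1}(s')\mid s,a],\qquad V_h^*(s)=\eta^{-1}\log\mathbb E_{a\sim\pi_0}e^{\eta Q_h^*(s,a)}.$$
We call the last expression the *soft maximum* of $Q_h^*(s,\cdot)$. For $\eta=\infty$ it is the maximum. The optimal advantage function is $g^*=Q^*-V^*$.

**Assumption 3.1 (Realizability).** The learner knows a finite class $\mathcal G\ni g^*$ of functions $g=(g_h)_{h\le H}$ with values in $[-1,1]$, each having soft maximum zero at every state.

For $\eta<\infty$, each $g$ defines a policy $\pi_g=\pi_0e^{\eta g}$, and the assumption says exactly that the optimal policy $\pi^*$ is one of these. For $\eta=\infty$, $\pi_g$ is a greedy policy.

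Write $\phi(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}\phi(s,a)$ and $\|\phi\|_{\rm osc}=\sup_{s,a,a'}|\phi(s,a)-\phi(s,a')|$.

**Definition 3.2 (Data Coverage).** The reference policy has coverage $D\ge1$ if, for all $g,g'\in\mathcal G$ and all $h$,
$$\|g_h-g'_h\|_{\rm osc}^2\le D^2\,\mathbb E_{\pi_0}\Big[\operatorname{Var}_{a\sim\pi_0(\cdot|s_h)}\big((g_h-g_h')(s_h,a)\big)\Big].$$

For $H=1$ this is the variance form of the condition of Zhao et al. (2024), up to a factor $2$ in $D$.

**Rounds.** A *$K$-round algorithm* collects its data in at most $K$ batches. It fixes the policies for all episodes of a batch using only earlier batches. These policies may be randomized and history dependent. We write $n$ for its total budget of episodes, and $c,c_0$ for positive absolute constants.

### 3.2 Lower Bound

**Theorem 3.3.** Let $|\mathcal A|$ be even, $\pi_0$ uniform and $1\le k\le H$. Put $L=\lfloor H/k\rfloor$ and $\lambda=D/(64\sqrt k)$, and suppose $\lambda\ge2$. In each case below there are a class with $|\mathcal G|\le|\mathcal A|^H$ and a family of MDPs satisfying Assumption 3.1 with coverage $D$. Every $K$-round algorithm that is $\epsilon$-optimal with probability $3/4$ on each member obeys the stated bound.

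(a) If $160Hk\log|\mathcal A|\le\eta<\infty$ and $\epsilon\le1/(4\eta)$, then $n\ge c\eta/\epsilon$ and
$$n\ge c\min\Big\{|\mathcal A|^k,\ \lambda^{-2}\big(\lambda^{2(L-1)}\eta/\epsilon\big)^{1/K}\Big\}.$$

(b) If $\eta=\infty$ and $\epsilon\le1/(160H)$, then for every $K$,
$$n\ge c\min\big\{|\mathcal A|^k,\ \lambda^{2(L-1)}/\epsilon^2\big\}.$$

The transitions in these families are known to the learner. To obtain the table, take $k=1$ and $|\mathcal A|$ of order $D^{2H}/\epsilon^2$. The condition on $\eta$ then reads $\eta\gtrsim H^2\log D+H\log(1/\epsilon)$. The bound $\Omega(\eta\log|\mathcal G|/\epsilon)$ for small $\epsilon$ holds already at $H=1$, on instances with $D^2=O(\log|\mathcal G|)$ (Zhao et al., 2024).

**Remark.** One construction proves both parts, and it shows why they differ. The instance hides rewarding actions among $N$ alternatives. An unregularized optimal policy takes such an action however small its gain, so every secret can be scaled below the noise. A regularized policy concentrates on it only if the gain is about $\eta^{-1}\log N$. Coverage then forces the last unknown secret to leave a visible trace, so each round makes progress.

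### 3.3 The Proposed Algorithm

Let $\iota=\log(3H^2|\mathcal G|/\delta)$ and let $c_0$ be sufficiently large. The block length $k$ is a tuning parameter, and $k=1$ is the main case. When $k>1$ we assume a known bound $\pi^*(a|s)/\pi_0(a|s)\le C$ and discard candidates that violate it.

Split the steps into consecutive blocks of length $k$, the last possibly shorter. Let $e(h)$ be the last step of the block containing $h$.

**Algorithm 1: Sweep$(\bar\pi,k,\sigma)$, which uses one round**

1. For each $h$, collect a separate batch of $\lceil c_0H^2C^{k-1}\iota/\sigma^2\rceil$ episodes. Follow $\pi_0$ through step $e(h)$ and $\bar\pi$ afterwards.
2. For $h=H,\dots,1$, compute from batch $h$
$$\hat g_h\in\arg\min_{g_h:\,g\in\mathcal G}\ \sum_{\rm episodes}W_h\Big(g_h(s_h,a_h)-g_h(s_h,\pi_0)-R+\sum_{j>h}\hat g_j(s_j,a_j)\Big)^2,$$
where $W_h=\prod_{h<j\le e(h)}\pi_{\hat g}(a_j|s_j)/\pi_0(a_j|s_j)$. For $k=1$ all weights equal $1$.
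3. Return $\hat g$.

For $\eta<\infty$, set
$$L=\lceil H/k\rceil,\quad \Lambda=9kD,\quad M=\Big(\frac{\Lambda^{2L}\eta}{\epsilon}\Big)^{1/K},\quad w=\Big\lceil\frac{\log M}{2\log\Lambda}\Big\rceil,$$
$$\kappa=\frac1{16\eta DH^2},\qquad \sigma=\frac{\kappa}{2D\Lambda\sqrt M},\qquad \zeta=\min\Big\{\kappa,\Big(\frac{\epsilon}{\eta^3H^3}\Big)^{1/4}\Big\}.$$

**Algorithm 2: Iterated sweeps**

1. Start from $\bar\pi=\pi_0$. Repeat $\min\{K,\lceil L/w\rceil\}$ times: set $\hat g=\text{Sweep}(\bar\pi,k,\sigma)$ and then $\bar\pi=\pi_{\hat g}$.
2. If no round remains, output $\bar\pi$.
3. Otherwise, use one more round to run $\hat g=\text{Sweep}(\bar\pi,1,\zeta/(2D))$ and to collect $\lceil c_0\eta\iota/\epsilon\rceil$ extra episodes from $\bar\pi$.
4. Put $\hat\pi=\pi_{\hat g}$ and $W=\prod_h\hat\pi(a_h|s_h)/\bar\pi(a_h|s_h)$. Among $g\in\mathcal G$ with $\max_h\|g_h-\hat g_h\|_{\rm osc}\le\zeta$, let $\tilde g$ minimize
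$$\sum_{\rm extra\ episodes}W\sum_h\Big(g_h(s_h,a_h)-g_h(s_h,\hat\pi)-R+\sum_{j>h}\hat g_j(s_j,\hat\pi)\Big)^2 .$$
Output $\pi_{\tilde g}$.

### 3.4 Theoretical Guarantees

**Review of previous analysis.** In a bandit, regression under $\pi_0$ gives a small mean squared error, and coverage converts this to a uniform error at the price of a factor $D$. In an MDP, that uniform error biases the regression at the preceding step. Repeating the bandit argument therefore costs a factor of order $D$ per step. Theorem 3.3 shows that this loss is unavoidable offline.

**Sharper results and analysis.**

**Theorem 3.4.** Suppose Assumption 3.1 holds with coverage $D$, and let $\epsilon,\delta\in(0,1)$.

(a) If $\eta<\infty$, Algorithm 2 uses at most $K$ rounds and
$$n=O\Big(\frac{\eta\iota}{\epsilon}+\eta^2H^9D^6\,\iota\,C^{k-1}\Big((9kD)^{2\lceil H/k\rceil}\,\frac\eta\epsilon\Big)^{1/K}\Big)$$
episodes. Its output is $\epsilon$-optimal with probability at least $1-\delta$.

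(b) If $\eta=\infty$, the greedy policy of $\text{Sweep}(\pi_0,1,\epsilon(5D)^{-H})$ is $\epsilon$-optimal with probability at least $1-\delta$. This uses one round and $O(H^3(5D)^{2H}\iota/\epsilon^2)$ episodes.

For $k=1$ and $K\ge2$, the weighted AM–GM inequality turns (a) into
$$n=O\Big(\frac{\eta\iota}{\epsilon}\Big)+\operatorname{poly}(\eta,H,D)\,(9D)^{2H/(K-1)}\,\iota .$$
The second term does not depend on $\epsilon$, and it is polynomial when $K=H+1$. The proof, in Appendix A.4, rests on two lemmas.

**Part I: The bias is a product of two errors.**

**Lemma 3.5.** Let $g_h$ and $\bar g_h$ have soft maximum zero, and put $\phi=g_h-g_h^*$. Then $|\phi(s,\pi)|\le\|\phi\|_{\rm osc}$ for every policy $\pi$. If $\eta<\infty$, then also
$$|\phi(s,\pi_{\bar g})|\le\eta\,\|\phi\|_{\rm osc}\big(\|\phi\|_{\rm osc}+\|\bar g_h-g_h^*\|_{\rm osc}\big).$$

Thus a step stops amplifying errors once the policy that generated the data is moderately accurate at that step. This has no analogue for $\eta=\infty$.

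**Part II: Each round moves a frontier.**

**Lemma 3.6.** Let $\eta<\infty$ and $\bar\pi=\pi_{\bar g}$. Suppose $\|\bar g_h-g_h^*\|_{\rm osc}\le\kappa$ at every step outside the first $q$ blocks. Give those steps depth $0$, and give blocks $q,q-1,\dots,1$ depths $1,2,\dots,q$. For any $\sigma>0$, with probability at least $1-\delta/(3H)$, the output of $\text{Sweep}(\bar\pi,k,\sigma)$ satisfies
$$\|\hat g_h-g_h^*\|_{\rm osc}\le2D\sigma\Lambda^i$$
at every step whose depth $i$ obeys $2D\sigma\Lambda^i\le\kappa$.

A round with about $\Lambda^{2w}$ episodes therefore advances the frontier by $w$ blocks. Once every step is accurate, the last regression removes the factors of $H$ and $D$ from the leading term.

### 3.5 Results for Two Actions and for Linear Policies

With two actions and uniform $\pi_0$, every policy has per-step density ratio at most $2$. So the global coverage condition of Zhao et al. (2024) also holds at each step. Many rounds are still needed.

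**Corollary 3.7.** Let $|\mathcal A|=2$, $\pi_0$ uniform, $D=H$, $\eta=H^3$, $\epsilon=1/(4\eta)$ and $|\mathcal G|\le2^H$. For large $H$ and $1\le K\le H$, the minimax number of episodes for success probability $3/4$ is
$$\exp\Big(\Theta\big(\sqrt{H\log H/K}+\log H\big)\Big).$$

The phenomenon also appears for linear softmax policies.

**Theorem 3.8.** Let $1\le K<H$, let $p\ge(8H)^4$ be an integer, and put $d=p^2+p$. Let $p^2\le\eta<\infty$ and $\epsilon=1/(4\eta)$. There are known transitions, known features $\varphi_h(s,a)\in\mathbb R^d$ and a family of rewards with the following properties.

- Every optimal policy has the form $\pi^*(a|s_h)\propto\pi_0(a|s_h)\exp(\eta\,\varphi_h(s_h,a)^\top v_h)$.
- The inequality of Definition 3.2 holds with $D^2=16d$ for every function $\varphi_h^\top v$ with $v\in\mathbb R^d$.
- Every $K$-round algorithm that is $\epsilon$-optimal with probability $3/4$ on each member has $n\ge c\,p^{(\lfloor(H-1)/K\rfloor-1)/2}$.

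This family has $\log|\mathcal G|\le Kp+1$. Theorem 3.4 therefore learns it with $\operatorname{poly}(\eta,d)\,d^{O(H/K)}$ episodes.

## 4 Reinforcement Learning from Preference Feedback

### 4.1 Problem Setup

The learner now draws episodes in pairs $(\tau,\tau')$ from a common initial state and sees no reward. Each query on a pair returns an independent Bradley–Terry label, which prefers $\tau$ with probability $1/(1+e^{r(\tau')-r(\tau)})$, where $r(\tau)=\sum_hr_h(s_h,a_h)$. A pair may be queried repeatedly, an adaptive number of times. Rounds constrain the policies as before.

### 4.2 Theoretical Guarantees

**Corollary 4.1.** The bounds of Theorem 3.4 hold under preference feedback, with $O(1)$ labels per pair in expectation. The bounds of Theorems 3.3 and 3.8 hold with $n^2$ in place of $n$, where $n$ bounds the numbers of both episodes and labels.

## 5 Conclusions and Future Work

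Under realizability and data coverage, KL regularization is what gives on-policy data its exponential value. With it, $K$ rounds take the $K$-th root of the offline sample complexity, and $H+1$ rounds recover the bandit rate.

Our bounds do not determine the constant multiplying $D$ or the polynomial prefactor, which at $H=1$ is larger than that of Zhao et al. (2024). The lower bounds also leave open the regime of small $\eta$. Finally, it would be interesting to find one hard family that is both linear and has two actions.

## Appendix A. Proofs from Section 3

Let $\mathcal F_h$ be generated by $(s_1,a_1,\dots,s_h,a_h)$. Since $g_j^*=r_j+\mathbb E[V^*_{j+1}\mid s_j,a_j]-V_j^*(s_j)$, telescoping gives, for every policy $\pi$,
$$\mathbb E_\pi\Big[R-\sum_{j>h}g_j^*(s_j,a_j)\,\Big|\,\mathcal F_h\Big]=X_h:=\sum_{j<h}r_j(s_j,a_j)+Q_h^*(s_h,a_h)\in[0,1], \tag{1}$$
$$J^*-J(\pi)=\sum_h\mathbb E_\pi\Big[\eta^{-1}\log\frac{\pi(a_h|s_h)}{\pi_0(a_h|s_h)}-g_h^*(s_h,a_h)\Big]. \tag{2}$$
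Each summand in (2) is nonnegative. For $\eta<\infty$ it equals $\eta^{-1}\mathbb E_\pi\mathrm{KL}(\pi(\cdot|s_h)\|\pi^*(\cdot|s_h))$.

### A.1 A Template for the Lower Bounds

Fix known transitions and a uniform $\pi_0$. For each value of a random secret $\theta$, we prescribe functions $Q_h^\theta$ with $|Q_h^\theta|\le1/(8H)$. Let $V_h^\theta$ be their soft maxima, let $V_{H+1}^\theta=0$, and define
$$r_h^\theta(s,a)=\frac1{2H}+Q_h^\theta(s,a)-\mathbb E[V_{h+1}^\theta(s')\mid s,a]\in\Big[\frac1{4H},\frac3{4H}\Big].$$
Backward induction gives $Q_h^*=Q_h^\theta+(H-h+1)/(2H)$. Hence $\mathcal G=\{Q^\theta-V^\theta\}_\theta$ satisfies Assumption 3.1.

The outcome $R$ is Bernoulli with mean $\mu^\theta(\tau)=\sum_hr_h^\theta(s_h,a_h)\in[1/4,3/4]$. Unused final steps have $Q^\theta=0$. A *constant* below means a quantity that does not depend on $\theta$.

Both constructions open with a block of steps, with no random transitions inside it, whose actions select a sign $y$. This sign is uniform under $\pi_0$. The block ends with prescribed value $\alpha_1\psi y$, where $\psi$ is a secret sign. Keeping only this block in (2) and dropping its KL cost gives
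$$J^*-J(\pi)\ge\eta^{-1}\log\cosh(\eta\alpha_1)-\alpha_1\psi\,\mathbb E_\pi y. \tag{3}$$
For $\eta=\infty$ the first term is $\alpha_1$. We always make this term exceed $\epsilon$. An $\epsilon$-optimal policy then identifies $\psi$ as the sign of $\mathbb E_\pi y$.

**Lemma A.1.** Let $\omega_1,\dots,\omega_K,\psi$ be functions of $\theta$, with $\psi$ a uniform sign independent of $(\omega_1,\dots,\omega_K)$. Suppose that for every trajectory $\tau$ and every $i\le K$, some function $m_i$ of $(\tau,\omega_1,\dots,\omega_i)$ satisfies
$$\mathbb E\big[(\mu^\theta(\tau)-m_i)^2\mid\omega_1,\dots,\omega_{i-1}\big]\le v .$$
Then a $K$-round algorithm that identifies $\psi$ with probability $3/4$ has $n\ge1/(50v)$.

*Proof.* We may take $m_i=\mathbb E[\mu^\theta(\tau)\mid\omega_1,\dots,\omega_i]$. Consider a surrogate experiment in which outcomes in round $i$ have mean $m_i$. Its transcript is independent of $\psi$, so the algorithm succeeds there with probability at most $1/2$.

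In the surrogate, the number of episodes in round $i$ and their trajectories are conditionally independent of $\theta$ given $\omega_1,\dots,\omega_{i-1}$. Also $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(x'))\le\frac{16}3(x-x')^2$ for $x'\in[1/4,3/4]$. By the chain rule, the divergence from the surrogate to the real joint law of $\theta$ and the transcript is at most $16nv/3$. Pinsker's inequality gives $1/4\le\sqrt{8nv/3}$. ∎

### A.2 Proof of Theorem 3.3

Put $N=|\mathcal A|^k$ and $\gamma=1/(2\lambda)\le1/4$. The secret consists of a uniform sign $\theta_1=\psi$ and independent uniform keys $\theta_2,\dots,\theta_L\in\mathcal A^k$. We will choose amplitudes $0<\alpha_\ell\le1/(80H)$ such that
$$\alpha_\ell\ge\alpha_{\ell-1}/\lambda\quad\text{and}\quad\eta\alpha_\ell\ge\log N\qquad(\ell\ge2). \tag{4}$$

A *table* $z$ has independent uniform signs $z(j,x)$ for $2\le j\le L$ and $x\in\mathcal A^k$. Set $z(1,\psi)=\psi$ and
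$$P_\ell(z)=\sum_{j\le\ell}\alpha_j\gamma^{\ell-j}z(j,\theta_j).$$
By (4), each coefficient is at most half the next. So the terms with index at most $j$ have total size at most $2\alpha_j\gamma^{\ell-j}$.

**Construction.** There are $L$ blocks of $k$ steps. At the start of block $\ell$, the environment draws a fresh table $z_\ell$, a uniform position in $\{1,\dots,k\}$ and a type. The type is *relay* or *lock* with equal probability, except that block 1 is always a relay. The state records these draws, the actions so far in the block, and the pair $(z_{\ell-1},y_{\ell-1})$. Fix a balanced map $\mathrm{sgn}:\mathcal A\to\{\pm1\}$.

- In a relay, $y_\ell$ is $\mathrm{sgn}$ of the action at the drawn position. The value prescribed at the last step is $y_\ell P_\ell(z_\ell)$.
- In a lock, $y_\ell=0$. The lock *opens* if the $k$ actions spell $\theta_\ell$. The value at the last step is $T(u_\ell)$ if it opens and $0$ otherwise, where
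$$u_\ell=2y_{\ell-1}P_{\ell-1}(z_{\ell-1})+4\alpha_{\ell-1}+\alpha_\ell,\qquad T(u)=\eta^{-1}\log\big(1+N(e^{\eta u}-1)\big).$$
For $\eta=\infty$, take $T(u)=u$.

At the other steps of a block, $Q^\theta$ is the soft maximum at the next state.

We have $u_\ell\in[\alpha_\ell,8\alpha_{\ell-1}+\alpha_\ell]$. On this interval, (4) gives $u\le T(u)\le u+\alpha_\ell$ and $0\le T'\le2$. In particular $|Q^\theta|\le1/(8H)$.

By the choice of $T$, the value at the start of a lock is $u_\ell$. The expected value at the start of a relay is a constant, because the law of $|P_\ell(z_\ell)|$ does not depend on $\theta$. So the expected value on entering block $\ell\ge2$ is $y_{\ell-1}P_{\ell-1}(z_{\ell-1})$ plus a constant. It follows that
$$\mu^\theta(\tau)=\text{constant}+y_LP_L(z_L)+\sum_{\ell\ge2}\mathbf 1\{\text{lock }\ell\text{ opens}\}\,T(u_\ell). \tag{5}$$
Fix $\tau$ and a set of locks whose keys are uniform. Their total contribution to (5) lies in $[0,1/8]$ and has mean at most $1/(8N)$. Its second moment is therefore at most $1/(64N)$.

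**Coverage.** Values in block $\ell$ depend only on $\theta_1,\dots,\theta_\ell$. Take two secrets, let $j\le\ell$ be the largest index at which they differ, and put $t=\alpha_j\gamma^{\ell-j}$. If there is no such index, there is nothing to prove. The last-step values differ by at most

- $4t$ in a relay;
- $4\cdot4t/\gamma=32\lambda t$ in a lock with $j<\ell$;
- $8\alpha_{\ell-1}+2\alpha_\ell\le9\lambda t$ in a lock with $j=\ell$.

Soft maxima are nonexpansive in the supremum norm. So the difference has oscillation at most $64\lambda t$ throughout the block.

With probability at least $1/(2k)$, a given step is the drawn position of a relay. There the variance over actions is the squared difference of the two versions of $P_\ell(z_\ell)$, whose mean is at least $2t^2$. The coverage ratio is thus at most $(64\lambda)^2k=D^2$.

**Part (b).** Take $\alpha_\ell=2\epsilon\lambda^{1-\ell}$. Then (4) holds and $\alpha_1>\epsilon$. Let every $\omega_i$ be trivial, and let $m_i$ be the constant in (5). Lemma A.1 applies with $v=O(\alpha_L^2+1/N)$, which proves (b).

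**Part (a).** Take $\alpha_1=2\sqrt{\epsilon/\eta}\le1/\eta$ and $\alpha_\ell=1/(80H)$ for $\ell\ge2$. Then (4) holds. Since $\log\cosh x\ge x^2/3$ on $[0,1]$, the first term of (3) exceeds $\epsilon$.

Each summand of (5) is $4$-Lipschitz in the corresponding $P_\ell$. This remains true when terms of $P_\ell$ are deleted, because $u_{\ell+1}$ stays in its interval. Deleting the $\psi$ term everywhere thus changes (5) by at most $4\alpha_1\sum_{j\ge0}\gamma^j\le6\alpha_1$. Lemma A.1 with $\omega_1=(\theta_2,\dots,\theta_L)$ gives $n\ge c\eta/\epsilon$.

For the second bound, put
$$M=(\lambda^{2(L-1)}\eta/\epsilon)^{1/K},\qquad w=\Big\lfloor\frac{\log M}{2\log\lambda}\Big\rfloor,\qquad f_i=L-(i-1)w\quad(i\le K).$$
If $f_K<1$, then $M^{K-1}\ge\lambda^{2(L-1)}$. Hence $M\le\eta/\epsilon$, and the first bound suffices.

Otherwise set $f_{K+1}=1$ and $\omega_i=(\theta_j:f_{i+1}<j\le f_i)$. Obtain $m_i$ from (5) by omitting the locks $\ell\le f_i$ and deleting the terms $j\le f_{i+1}$ from every $P_\ell$. The result depends only on $\tau$ and $\omega_1,\dots,\omega_i$. Given $\omega_1,\dots,\omega_{i-1}$, the keys of the omitted locks are uniform.

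The deleted part of $P_{f_i}$ has size at most $e_i$, where $e_i=\lambda^{-w}$ for $i<K$ and $e_K=\alpha_1\lambda^{1-f_K}$. By the choice of $w$,
$$e_i^2\le\lambda^2/M\quad(i<K),\qquad e_K^2\le4(\epsilon/\eta)\lambda^{-2(L-1)}M^{K-1}=4/M .$$
Only the $P_\ell$ with $\ell\ge f_i$ appear in the retained summands, so the deletion changes their sum by at most $6e_i$. Lemma A.1 applies with $v=O(1/N+\lambda^2/M)$. ∎

### A.3 Proof of Theorem 3.8

Let $\mathcal A=\{\pm1\}^p$ and $\langle x,x'\rangle=x^\top x'/p$, and write $a(1)$ for the first coordinate of $a$. Put
$$w=\lfloor(H-1)/K\rfloor,\qquad\alpha=\frac1{24H^2},\qquad\gamma=\frac{p^{-1/4}}2\le\frac1{16H}.$$
The secret consists of independent uniform $\omega_1,\dots,\omega_K\in\mathcal A$ and a uniform sign $\psi$. Write $\omega_{K+1}=\psi\mathbf 1$.

**Construction.** At step 1, action $a$ produces $U'=a(1)\mathbf 1/\eta$ and has value $\langle U',\omega_{K+1}\rangle$. So $\alpha_1=1/\eta$ in (3), and the first term there exceeds $\epsilon$.

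Stages $K,K-1,\dots,1$ follow in this order, each with $w$ steps. A state contains $U,x\in\mathbb R^p$ and $z\in\mathcal A$. At the start of a stage, $x$ is set to the preceding $U'$ and $U$ is set to $0$. Within a stage, $(U,z,x)$ is the preceding $(U',z',x')$.

At the $j$-th step of a stage, let $S_j=S_1(2\gamma)^{j-1}$, where $S_1=2/\eta$ in stage $K$ and $S_1=2H\alpha$ in the other stages. The state also contains a fresh fair type and fresh uniform $\tilde z,\tilde x\in\mathcal A$. Action $a$ produces $U'=U+\alpha a$ and
$$(z',x')=\begin{cases}(a(1)\tilde z,\ S_j\tilde x)&\text{in a relay},\\ (a,\ m(a)\,x)&\text{in a lock}.\end{cases}$$
Here $m(a)=2$ if $j=1$. Otherwise $m(a)$ is twice the truncation of $\langle z,a\rangle$ to $[-\gamma,\gamma]$. In all cases $\|x'\|_\infty\le S_j$.

In stage $i$, prescribe
$$Q^\theta=\langle U',\omega_i\rangle+\langle z',\omega_i\rangle\langle x',\omega_{i+1}\rangle. \tag{6}$$
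This is linear in the $d$ features $(U',z'x'^\top)$, and $|Q^\theta|\le3H\alpha=1/(8H)$.

**Coverage.** A general linear function is $\langle U',v\rangle+z'^\top Bx'/p^2$, with $v\in\mathbb R^p$ and $B\in\mathbb R^{p\times p}$. Its oscillation is at most $2\alpha\|v\|_2/\sqrt p+2S_j\|B\|_F/p$. In a relay, which occurs with probability $1/2$, its mean variance is $\alpha^2\|v\|_2^2/p^2+S_j^2\|B\|_F^2/p^4$. The ratio is at most $16p^2$. At step 1 the ratio is $4$.

**Values of good states.** Call $(U,z,x)$ in stage $i$ *good* if $b:=\langle x,\omega_{i+1}\rangle$ satisfies $|b|\le\alpha/8$, and either $j=1$ or $|\langle z,\omega_i\rangle|\le\gamma$. In a lock,
$$Q^\theta(a)=\langle U,\omega_i\rangle+\langle a,\omega_i\rangle\big(\alpha+m(a)b\big).$$
If $a$ differs from $\omega_i$ in $f$ coordinates, then $|\langle a,\omega_i\rangle m(a)-m(\omega_i)|\le8f/p$. At a good state this gives $Q^\theta(a)\le Q^\theta(\omega_i)-\alpha f/p$. Summing over the cube,
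$$0\le V^\theta-Q^\theta(\omega_i)+\frac{p\log2}{\eta}\le\frac p\eta e^{-\eta\alpha/p}\le\frac{e^{-\sqrt p}}p .$$
In a relay, the mean of $V^\theta-\langle U,\omega_i\rangle$ over $\tilde z,\tilde x$ is a constant, by symmetry of the cube.

Now average over the type. Up to a constant and an error of $e^{-\sqrt p}/p$, a good triple has expected value
$$\langle U,\omega_i\rangle+\langle z,\omega_i\rangle\langle x,\omega_{i+1}\rangle\quad(j>1),\qquad\langle x,\omega_{i+1}\rangle\quad(j=1).$$
For $j>1$, this cancels the value (6) of the preceding step. For $j=1$, it cancels the first term of that value. The second term, if present, has size at most $2H\alpha p^{-(w-1)/4}$.

**Conclusion.** Fix $\tau$, $i$ and $\omega_1,\dots,\omega_{i-1}$. In stage $K$ we always have $|b|\le2/\eta\le\alpha/8$. In the other stages, $\|x\|_\infty\le2H\alpha$. By Hoeffding's inequality, all triples in stages $K,\dots,i$ are good except with probability $4He^{-\sqrt p/8}$.

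On that event, the rewards before the last step of stage $i$ are constants, up to the errors above. The remaining rewards depend only on $\omega_1,\dots,\omega_i$, apart from the second term of (6) at that last step. So $\mu^\theta(\tau)$ is within $e^{-\sqrt p}+p^{-(w-1)/4}$ of a function $m_i$ of $(\tau,\omega_1,\dots,\omega_i)$. We truncate $m_i$ to $[1/4,3/4]$.

Finally, $\sqrt p/8\ge Hp^{1/4}\ge(H/2)\log p$. Lemma A.1 therefore applies with $v=O(p^{-(w-1)/2})$. ∎

### A.4 Proof of Theorem 3.4

For $\eta<\infty$, fix a state and $\phi=g_h-g_h^*$. Let $p_t\propto\pi^*e^{t\eta\phi}$ and $\Psi(t)=\log\mathbb E_{\pi^*}e^{t\eta\phi}$. Then $\Psi(0)=\Psi(1)=0$, and
$$\mathrm{KL}(\pi_g\|\pi^*)=\int_0^1t\,\Psi''(t)\,dt=\eta^2\int_0^1t\operatorname{Var}_{p_t}(\phi)\,dt\le\frac{\eta^2}8\|\phi\|_{\rm osc}^2. \tag{7}$$

*Proof of Lemma 3.5.* Both $g_h$ and $g_h^*$ have soft maximum zero, so $\min_a\phi\le0\le\max_a\phi$. This gives the first claim.

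By Rolle's theorem, $\mathbb E_{p_t}\phi=0$ for some $t\in(0,1)$. Hence $|\phi(s,\pi_{\bar g})|\le\|\phi\|_{\rm osc}\mathrm{TV}(\pi_{\bar g},p_t)$. Total variation is at most the oscillation of the log density ratio. Here that ratio is $\eta(\bar g_h-g_h^*)-t\eta\phi$ plus a function of the state. ∎

*Proof of Lemma 3.6.* Write $\zeta_h=\|\hat g_h-g_h^*\|_{\rm osc}$. Condition on $\hat g_{h+1},\dots,\hat g_H$, which are independent of batch $h$. Weighting by $W_h$ turns the data law into that of a policy $\nu$. This policy follows $\pi_0$ through step $h$, then $\pi_{\hat g}$ through step $e(h)$, and then $\bar\pi$.

Let $Y=R-\sum_{j>h}\hat g_j(s_j,a_j)$. Let $u$ and $\xi$ be $g_h^*$ and $g_h-g_h^*$ at $(s_h,a_h)$, each centered under $\pi_0(\cdot|s_h)$. The excess loss of $g$ over $g^*$ is
$$Z_g=W_h\big(\xi^2-2\xi(Y-u)\big).$$
By (1), $\mathbb E_\nu[Y-u\mid\mathcal F_h]$ is a quantity independent of $a_h$, plus an error of size at most
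$$\beta_h=\sum_{j>h}\sup_s|(\hat g_j-g_j^*)(s,\nu)|.$$
Put $\rho_g^2=\mathbb E_{\pi_0}\xi^2$. Since $\xi$ is centered, $\mathbb EZ_g\ge\rho_g^2-2\beta_h\rho_g$. Moreover $|\xi|\le4$, $W_h\le C^{k-1}$ and $|Z_g|\le8HW_h|\xi|$. Lemma C.1 applies with $B=64H^2C^{k-1}$. Together with coverage, it gives
$$\zeta_h\le D\sigma+4D\beta_h \tag{8}$$
with probability at least $1-\delta/(3H^2)$.

Put $E_i=2D\sigma\Lambda^i$ and induct backwards on $h$. Let $h$ have depth $i$, with $E_i\le\kappa$. By Lemma 3.5, a later step of depth $0$ or in the same block contributes at most $2\eta\kappa E_i$ to $\beta_h$. A step of depth $1\le i'<i$ contributes at most $E_{i'}$. Since $8D\eta\kappa H\le1/2$ and $\Lambda\ge1+8kD$,
$$\zeta_h\le\frac{E_i}2+D\sigma\Big(1+8kD\sum_{1\le i'<i}\Lambda^{i'}\Big)\le E_i .\qquad∎$$

**Part (b).** With $k=1$, the derivation of (8) also holds for $\eta=\infty$. The first claim of Lemma 3.5 gives $\zeta_h\le D\sigma+4D\sum_{j>h}\zeta_j$. Hence $\sum_h\zeta_h\le\sigma(5D)^H=\epsilon$. A greedy action has $\hat g_h=0$, so $-g_h^*\le\zeta_h$ there. Now apply (2).

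**Part (a), when no round remains.** The algorithm runs at most $3H^2$ regressions, and we work on the event that all succeed. Since $2D\sigma\Lambda^w\le\kappa$, Lemma 3.6 shows that after $i$ sweeps all but the first $(L-iw)_+$ blocks have error at most $\kappa$.

If no round remains after line 1, then $q=L-(K-1)w\ge1$. Also $\Lambda^{2q}\le\Lambda^{2L}/M^{K-1}=M\epsilon/\eta$. So the last sweep has error at most $2D\sigma\Lambda^q\le\kappa\sqrt{\epsilon/\eta}$ at every step. By (2) and (7), the suboptimality is at most $H\kappa^2\epsilon/8\le\epsilon$.

**Part (a), when a round remains.** Now $\bar\pi$ has error at most $\kappa$ at every step. By Lemma 3.6, $\hat g$ has error at most $\zeta$. Thus $g^*$ is feasible in line 4, and $W\le e^{2\eta H\kappa}\le e$. Expectations below are under $\hat\pi$.

For a feasible $g$, let $u_h$ and $\xi_h$ be $g_h^*$ and $g_h-g_h^*$ at $(s_h,a_h)$, centered under $\hat\pi$. Then $|\xi_h|\le2\zeta\le2/H^2$. Put
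$$c_j=\hat g_j(s_j,\hat\pi),\qquad Y_h=R-\sum_{j>h}c_j,\qquad\rho_g^2=\mathbb E\sum_h\xi_h^2,\qquad b=\frac{\eta H\zeta^2}8\le1.$$
Here $c_j=\eta^{-1}\mathrm{KL}(\hat\pi(\cdot|s_j)\|\pi_0(\cdot|s_j))\in[0,1]$. The unweighted excess loss is
$$Z_g=\sum_h\xi_h^2+2\sum_h\xi_hu_h-2\sum_h\xi_hY_h,$$
and $|Z_g|=O(1)$. By (1) and (7), $\mathbb E[Y_h\mid\mathcal F_h]\in[X_h-b,X_h]$. Therefore $\mathbb EZ_g\ge\rho_g^2-2b\sqrt H\rho_g$.

We claim that $\mathbb EZ_g^2=O(\rho_g^2)$, with no factor of $H$. This uses two bounds on remaining sums. First,
$$\mathbb E\Big[\sum_{j\ge h}c_j\,\Big|\,\mathcal F_h\Big]\le1+\mathbb E[R-Y_h\mid\mathcal F_h]\le3 .$$
Second, $u_j=X_j-\bar X_j$, where $\bar X_j=\mathbb E[X_j\mid\mathcal F_{j-1},s_j]$. By (7), $g_j^*(s_j,\hat\pi)\ge c_j-b/H\ge-b/H$. Hence $\mathbb E[\bar X_j\mid\mathcal F_{j-1}]\ge X_{j-1}-b/H$. Convexity of the square then gives
$$\mathbb E[u_j^2\mid\mathcal F_{j-1}]=\mathbb E[X_j^2-\bar X_j^2\mid\mathcal F_{j-1}]\le\mathbb E[X_j^2\mid\mathcal F_{j-1}]-X_{j-1}^2+2b/H .$$
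Summing over $j>h$ and using $u_h^2\le1$ gives $\mathbb E[\sum_{j\ge h}u_j^2\mid\mathcal F_h]\le4$.

We now bound the three sums in $Z_g$.

1. Since $\sum_h\xi_h^2\le4$, its second moment is at most $4\rho_g^2$.
2. Let $S_h=(\sum_{j\le h}\xi_j^2)^{1/2}$. By Cauchy–Schwarz, omitting terms with $S_h=0$,
$$\Big(\sum_h\xi_hu_h\Big)^2\le\sum_h\frac{\xi_h^2}{S_h}\cdot\sum_hu_h^2S_h\le2S_H\sum_hu_h^2S_h .$$
By Cauchy–Schwarz and Lemma C.2, the expectation is at most $16\rho_g^2$.
3. The partial sums $U_j=\sum_{h\le j}\xi_h$ form a martingale with $\|U_H\|_2=\rho_g$, and $\sum_h\xi_hY_h=RU_H-\sum_jc_jU_{j-1}$. Apply Lemma C.2 with $S_j=\max_{i\le j}|U_i|$, and then Doob's inequality. The $L^2$ norm is at most $13\rho_g$.

This proves the claim. Weighting data from $\bar\pi$ by $W\le e$ reproduces the mean of $Z_g$, and multiplies its range and second moment by at most $e$. Also $4b\sqrt H\le\frac12\sqrt{\epsilon/\eta}$, by the choice of $\zeta$. Lemma C.1 with $B=O(1)$ gives $\rho_{\tilde g}^2\le\epsilon/(4\eta)$.

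Both $\tilde g$ and $g^*$ are within $\zeta$ of $\hat g$ in oscillation. So $\pi_{\tilde g}$, and every $p_t$ in (7) for $\tilde g$, is at most $e^{\eta\zeta}\hat\pi$. By (2) and (7),
$$J^*-J(\pi_{\tilde g})\le\frac\eta2\,e^{\eta\zeta H}\rho_{\tilde g}^2\le\epsilon .$$

**Number of episodes.** Line 1 uses
$$O(LH^3C^{k-1}\iota/\sigma^2)=O(\eta^2H^7D^4\,L\Lambda^2\,C^{k-1}M\iota)$$
episodes, and $L\Lambda^2=O(H^2D^2)$. Line 3 uses $O(\eta\iota/\epsilon+H^3D^2\iota/\zeta^2)$. By AM–GM, this is $O(\eta\iota/\epsilon+\eta^2H^9D^4\iota)$. Adding the two gives the theorem. ∎

### A.5 Proof of Corollary 3.7

Take $k=\lceil\sqrt{H\log H/K}\rceil$, so that $H\log H/(kK)=\Theta(k)$. Theorem 3.4(a) with $C=2$ gives $\log n=O(k+\log H)$.

For large $H$, the hypotheses of Theorem 3.3(a) hold with $\sqrt H\le\lambda\le H$. Its two bounds give $\log n=\Omega(\log H)$ and $\log n\ge\Omega(k)-O(\log H)$. Together these imply $\log n=\Omega(k+\log H)$. ∎

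## Appendix B. Proofs from Section 4

**Upper bound.** We use the following theorem of Huber (2016). Given a coin of unknown bias $p$, and known $a>1$ and $s>0$ with $ap\le1-s$, one can simulate a coin of bias $ap$ with at most $9.5a/s$ flips in expectation.

Pair each episode $\tau$ with an independent rollout $\tau'$ of $\pi_0$ from the same initial state. Let $p$ be the probability that $\tau$ is preferred. Both $p$ and $1-p$ are at most $3/4$. So coins of biases $5p/4$ and $5(1-p)/4$ cost $O(1)$ labels each in expectation.

Draw $I\ge1$ with $\mathbb P(I=j)=(4/5)^j/(j\log5)$, which has constant mean. Flip $I$ coins of each kind. Let $Z$ be the indicator that the first kind all show heads, minus the same indicator for the second kind. Then
$$\mathbb E[Z\mid\tau,\tau']=\frac1{\log5}\sum_{j\ge1}\frac{p^j-(1-p)^j}j=\frac{r(\tau)-r(\tau')}{\log5}.$$
Thus $(1+Z)/2$ is a valid outcome for the rewards $r_h/(2\log5)$, with a nonnegative function of $s_1$ added at step 1. Multiply $\eta$ by $2\log5$, and divide $\mathcal G$ and $\epsilon$ by $2\log5$. This preserves the optimal policy and $D$, and scales suboptimality correctly. Theorem 3.4 now applies.

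**Lower bound.** In the surrogate experiment of Lemma A.1, generate labels from $m_i$ in place of $\mu^\theta$. The divergence of one label is at most a constant times the sum of $(\mu^\theta-m_i)^2$ over its two trajectories. Each trajectory receives at most $n$ labels. The total divergence is therefore $O(n^2v)$, and the rest of the argument is unchanged. ∎

## Appendix C. Auxiliary Lemmas

**Lemma C.1.** Let $(Z_g)_{g\in\mathcal G}$ be random variables with $Z_{g^*}=0$. Suppose that
$$\mathbb EZ_g\ge\rho_g^2-2\beta\rho_g,\qquad\mathbb EZ_g^2\le B\rho_g^2,\qquad|Z_g|\le B.$$
Given $m\ge11B\log(|\mathcal G|/\delta')/\sigma^2$ independent copies, with probability at least $1-\delta'$ every minimizer of the empirical mean has $\rho_g\le\max\{4\beta,\sigma\}$.

*Proof.* If $\rho_g>\max\{4\beta,\sigma\}$, then $\mathbb EZ_g\ge\rho_g^2/2$. By Bernstein's inequality, its empirical mean is nonpositive with probability at most $\exp(-3m\rho_g^2/(32B))\le\delta'/|\mathcal G|$. A minimizer has nonpositive empirical mean, so a union bound finishes the proof. ∎

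The next inequality is classical, as is the splitting used with it in Appendix A.4 (see Garsia, 1973). Liu (2026) controls accumulated KL penalties by a related inequality.

**Lemma C.2.** Let $c_h\ge0$ and $0\le S_1\le\dots\le S_H$ be bounded and adapted. If $\mathbb E[\sum_{j\ge h}c_j\mid\mathcal F_h]\le B$ for all $h$, then $\|\sum_hc_hS_h\|_2\le2B\|S_H\|_2$.

*Proof.* Summation by parts gives
$$\sum_{j\ge h}c_jS_j=S_h\sum_{j\ge h}c_j+\sum_{i>h}(S_i-S_{i-1})\sum_{j\ge i}c_j .$$
Its conditional expectation given $\mathcal F_h$ is at most $B\,\mathbb E[S_H\mid\mathcal F_h]$. Put $A=\sum_hc_hS_h$. Since $A^2\le2\sum_hc_hS_h\sum_{j\ge h}c_jS_j$, we get
$$\mathbb EA^2\le2B\,\mathbb E[AS_H]\le2B\|A\|_2\|S_H\|_2 .\qquad∎$$
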